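\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\res}{\operatorname{res}}

\title{Sharp Query Complexity of Tensor Eigenvectors:\\ Cubic Forms Attain the First-Order Barrier\\ of Smooth Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many tensor--vector products are needed to compute an $\eps$-approximate eigenvector of a symmetric third-order tensor of spectral norm at most one. The dimension-free complexity is $\Theta(\eps^{-5/3})$, for deterministic and randomized methods alike. The lower bound holds even when any eigenvector is an acceptable answer. The same rate holds at every odd order, and at every even order $k\ge4$ if the output must not decrease the Rayleigh quotient of a given starting vector. Thus the $\eps^{-5/3}$ barrier of highly smooth nonconvex optimization is already attained by homogeneous cubics on the sphere. We deduce that it is also attained by a single subproblem of the third-order tensor method, and by analytic functions whose initial sublevel set lies in the unit ball. The hard instance is a \emph{resonance ladder}, which runs many nonconvex chains one after another inside a fixed ball.
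\end{abstract}

\section{Introduction}

Let $A$ be a symmetric tensor of order $k$ on $\R^d$ with $\|A\|\le1$. An $\eps$-eigenvector of $A$ is a unit vector $x$ such that
\[
\|Ax^{k-1}-\lambda x\|\le\eps\qquad\text{for some }\lambda\in\R .
\]
These vectors are the approximate stationary points of the form $Ax^k$ on the sphere \cite{lim,qi}. Iterative solvers such as the shifted power method \cite{kolda} access $A$ through the products $x\mapsto Ax^{k-1}$, so they are first-order methods. For matrices, the optimal deterministic number of products has been known since the 1980s: it is $\Theta(\eps^{-1})$ \cite{kuczynski,chou}. We are not aware of a corresponding result at any order $k\ge3$.

\begin{table}[t]
\centering
\caption{Dimension-free first-order complexity. The earlier tensor bound follows by applying \cite{guilty} to an extension of $Ax^k$ off the sphere. At even orders our lower bound concerns the ascent problem of Section~\ref{sec:prelim}.}
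\label{tab}
\small
\begin{tabular}{@{}lccc@{}}
\toprule
 & Matrices & Tensors, $k\ge3$ & All highly smooth functions\\
\midrule
Upper bound & $\eps^{-1}$ \cite{kuczynski} & $\eps^{-5/3}\log(1/\eps)$ \cite{guilty} & $\eps^{-5/3}\log(1/\eps)$ \cite{guilty}\\
Lower bound & $\eps^{-1}$ \cite{kuczynski,chou} & --- & $\eps^{-5/3}$ \cite{zhou,rand3}\\
\midrule
\textbf{This paper} & --- & $\boldsymbol{\Theta(\eps^{-5/3})}$ & $\boldsymbol{\Omega(\eps^{-5/3})}$ with bounded sublevel set\\
 & & (Theorem~\ref{thm:main}) & (Theorem~\ref{thm:quartic})\\
\bottomrule
\end{tabular}
\end{table}

More is known for general objectives. With Lipschitz first and third derivatives, Carmon, Duchi, Hinder and Sidford find an $\eps$-stationary point with $O(\eps^{-5/3}\log(1/\eps))$ queries \cite{guilty}, and they prove an $\Omega(\eps^{-8/5})$ lower bound \cite{lower2}. Zhou \cite{zhou} raised the lower bound to $\Omega(\eps^{-5/3})$ at every finite smoothness order by a block-chain construction. Zhang et al.\ \cite{rand2,rand3} then obtained matching bounds for randomized methods.

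These results do not say whether any familiar problem is this hard. In smooth convex optimization the worst case is a quadratic, so the lower bound applies to linear systems. The block chain, by contrast, is not a polynomial, and its minimizer recedes to distance $\eps^{-1/3}$ as $\eps\to0$. If it is shortened to fit in a unit ball, it forces only $\eps^{-1}$ queries, which is the matrix rate. It therefore remained possible that compactness or bounded degree allows further acceleration.

\begin{center}
\emph{Does the $\eps^{-5/3}$ barrier hold for polynomials of fixed degree on a compact domain?}
\end{center}

We show that it holds from degree three onward. Table~\ref{tab} summarizes the results.

\begin{itemize}
\item Computing any $\eps$-eigenvector of a third-order tensor takes $\Theta(\eps^{-5/3})$ products. The lower bound allows randomization and arbitrary queries. The result extends to higher orders and to the quartically regularized cubic model that is minimized in each step of the third-order tensor method. It also gives the $\eps^{-5/3}$ lower bound of \cite{zhou,rand3} on a much smaller function class.
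\item The main new device is the resonance ladder. A fine grid of forced eigenvalues excludes every stationary point whose multiplier falls inside the grid. Nonconvex chains reveal this grid one window at a time, and each chain resets after use. A second grid lets us pass to a cubic form without creating any easy eigenvector.
\end{itemize}

\paragraph{Notation.}
Vector norms are Euclidean, and norms of matrices and tensors are operator norms. The Frobenius norm is $\|\cdot\|_F$. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless a subscript shows a dependence.

\section{Related Work}

\paragraph{Tensor eigenvectors and polynomial models.}
Many tensor eigenvalue problems are NP-hard \cite{hillar}, and so is approximating critical points of cubics \cite{ahmadi}. Those results concern running time and do not determine a dimension-free query rate. Regularized Taylor models underlie the methods of \cite{birgin}. Optimal Krylov rates are known for regularized quadratic models \cite{krylov}, and implementations of the third-order method are studied in \cite{cartis}. The exponent $4/3$ is attainable with full Hessians \cite{he}, or with polynomial dependence on the dimension \cite{hinder}. Our model allows neither.

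\paragraph{Sources of the techniques.}
Our relay is a gated, simplified version of Zhou's block chain \cite{zhou}, with the quartic limit of the potential in \cite{lower2}. Turning a sum of squares into a cubic form is an idea used by Nesterov \cite{nesterov}. The resisting rotation is classical; see \cite{lower1}. Our treatment of randomization adapts the information recursion that Simchowitz, El Alaoui and Recht developed for spiked matrices \cite{simchowitz}. The upper bound combines the convexity tests of \cite{guilty}, Nemirovski's subspace method \cite{nemirovski}, and recursive regularization \cite{allenzhu,lan}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Tensors.}
We regard $A$ as a symmetric $k$-linear form and write $Ax^k=A[x,\dots,x]$ and $Ax^{k-1}=A[x,\dots,x,\cdot]$. Banach's theorem \cite{banach} states that $\|A\|=\max_{\|x\|=1}|Ax^k|$. A unit vector $x$ is an $\eps$-eigenvector exactly when
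\[
\res_A(x):=\|Ax^{k-1}-(Ax^k)x\|\le\eps .
\]
The gradient of $Ax^k$ along the sphere has norm $k\res_A(x)$.

\paragraph{Oracle complexity.}
A method chooses its queries and its output as measurable functions of earlier answers and a random seed. The output need not have been queried, and only queries are counted. Let $T_\eps(k)$ be the least $T$ such that, in every dimension, some method using $T$ products returns an $\eps$-eigenvector with probability at least $1/2$ whenever $\|A\|\le1$.

In the \emph{ascent problem}, the method also receives a unit vector $x_{\rm init}$, and its output must in addition satisfy $Ax^k\ge Ax_{\rm init}^k$. Its complexity is $T^\uparrow_\eps(k)\ge T_\eps(k)$. For a function class $\mathcal F$, we define $T_\eps(\mathcal F)$ in the same way, with oracle $(f,\nabla f)$ and goal $\|\nabla f(x)\|\le\eps$.

\paragraph{Function classes.}
The class $\mathcal Q$ consists of the regularized cubic models
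\[
f(x)=A_1x+\tfrac12A_2x^2+\tfrac13A_3x^3+\tfrac14\|x\|^4,\qquad \|A_1\|,\|A_2\|,\|A_3\|\le1 .
\]
The class $\mathcal B_p$ consists of the real-analytic functions whose derivatives of orders $1,\dots,p$ are $1$-Lipschitz, with $f(0)-\inf f\le1$ and $\{f\le f(0)\}$ contained in the unit ball. Both classes include all dimensions.

\paragraph{Chained quartics.}
Give each coordinate of $v$ a nonnegative integer \emph{depth}. Put $\hat v=(1,v)$, where the added coordinate has index $0$ and depth $0$. A symmetric matrix $\mathcal M$, indexed by ordered pairs of coordinates, \emph{represents} the polynomial
\[
\langle\hat v\otimes\hat v,\ \mathcal M(\hat v\otimes\hat v)\rangle .
\]
We call $\mathcal M$ \emph{chained} if, for every nonzero entry, the two largest depths among its four indices differ by at most one. Repeated indices are counted with multiplicity.

\paragraph{The relay.}
Let $M$ be a large integer, and set $\sigma=1/M$ and $m=M^2$. For $y=(y_0,\dots,y_{(2m-1)M})$, put $u_s=y_{sM}$ for $0\le s<2m$. Put $z_i=y_i/\sqrt M$ if $M$ divides $i$, and $z_i=y_i$ otherwise. The relay with gate $g\ge0$ is
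\[
\Phi(y;g)=\frac{M^2}2\sum_{i\ge1}(z_i-z_{i-1})^2+\frac{u_0^2}2-gu_0
+\sum_{s=0}^{2m-1}\bigl(30u_s^4-40u_s^3+60(1-g)u_s^2\bigr).
\]
With the conventions $u_{-1}=g$ and $u_{2m}=u_{2m-1}$, its scalar residuals are
\[
r_s=2u_s-u_{s-1}-u_{s+1}+120\bigl(u_s^3-u_s^2+(1-g)u_s\bigr).
\]

\begin{proposition}[Relay bounds]\label{prop:relay}
The following hold.
\begin{enumerate}
\item[(a)] There are fixed vectors $h_s$ with $\|h_s\|\le2$ and $\langle\nabla_y\Phi,h_s\rangle=r_s$. The $u$-coordinates of $h_s$ equal $1$ at index $s$ and $0$ elsewhere.
\item[(b)] If $\max_s|r_s|\le1/10$, then $\max_s|u_s|\le g+2$. If also $|g-1|\le10^{-3}$, then every $u_s\ge1/2$.
\item[(c)] For $0\le\kappa\le1$, we have $\langle\nabla_y\Phi,y\rangle+2\kappa g\,\partial_g\Phi\ge\frac12\|y\|^2-500mg^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take the vector whose $z$-coordinates are $M^{-1/2}(1-|i-sM|/M)_+$. Its squared norm is at most $3$, and the derivative of the path energy along it telescopes to give $r_s$.

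(b) Suppose that the maximum $a=|u_s|$ exceeds $g+2$. Then $2u_s-u_{s-1}-u_{s+1}$ is zero or has the sign of $u_s$. Hence $|r_s|\ge120a(a^2-a-g)>1$, a contradiction.

Now let $|g-1|\le10^{-3}$. At a minimum $u_s<-1/10$, the difference term is nonpositive and the polynomial term is below $-1$. So all $u_s\ge-1/10$. If $u_{s-1}\ge1/2>u_s$, then
\[
r_s\le(2u_s-60u_s^2)+0.06-\tfrac12+\tfrac1{10}<-0.3 .
\]
This is impossible, so induction from $u_{-1}=g$ proves the claim.

(c) Write $P=M^2\sum_i(z_i-z_{i-1})^2$. The left side equals
\[
P+u_0^2-(1+2\kappa)gu_0+120\sum_s\bigl(u_s^4-u_s^3+u_s^2-(1+\kappa)gu_s^2\bigr).
\]
Since $u^3\le(u^4+u^2)/2$ and $60u^4-240gu^2\ge-240g^2$, this is at least $P+60\|u\|^2-500mg^2$. Cauchy--Schwarz on each block of $M$ edges gives $\|y\|^2\le3\|u\|^2+2P$.
\end{proof}

\section{Resonance-Ladder Hard Instance}\label{sec:hard}

\paragraph{The block chain revisited.}
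Take $\eps\asymp\sigma^3$. Each phase of a block chain costs about $\sigma^{-1}$ queries, lowers the objective by $\sigma^4$, and moves a distance $\sigma$ in a new orthogonal direction. A unit gap pays for $\sigma^{-4}$ phases, but a unit ball has room for only $\sigma^{-2}$. We therefore need about $\sigma^{-2}$ chains, each returning to zero after use. The handover from one chain to the next must create no stationary point, not even a saddle.

\paragraph{The resonance ladder.}
Two observations make such a handover possible.
\begin{itemize}
\item \textbf{Forcing excludes multipliers.} A stationary point of $\frac14\|w\|^4-\frac12\sum_j\lambda_jw_j^2-\langle b,w\rangle$ satisfies $(\mu-\lambda_j)w_j=b_j$ with $\mu=\|w\|^2$. Suppose the $\lambda_j$ form a grid whose spacing is much smaller than the forcing $b_j$. Then $\mu$ cannot lie inside the grid, because the nearest coordinate would have to be too large.
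\item \textbf{The forcing can be local.} It is needed only where $\lambda_j\approx\mu$, and this is also where the mass of $w$ concentrates. We use that mass as the gate of a relay, and we use the output of the relay as the forcing. Relays far from $\mu$ switch off.
\end{itemize}

\begin{definition}[Resonance ladder]\label{def:ladder}
Fix $B\ge1$, $J\in\mathbb N$ and $\beta\in(0,1]$. For large $M$, put $K=\lfloor M^2/B\rfloor$ and $\omega=1/K$, so that $B\sigma^2\le\omega\le2B\sigma^2$. Let $\lambda_j=j\omega/J$ for $0\le j<2KJ$. For $1\le\ell\le2K$, define the window and its normalized sum by
\[
S_\ell=\{j:(\ell-1)\omega\le\lambda_j<\ell\omega\},\qquad \bar w_\ell=J^{-1/2}\sum_{j\in S_\ell}w_j .
\]
For $\ell\le K$, set $o_\ell=1$. Each $\ell>K$ has a relay variable $x_\ell=\sigma y_\ell$, with gate and output
\[
g_\ell(w)=\frac1{\ell\omega}\sum_j\chi_\ell(\lambda_j)w_j^2,\qquad
o_\ell=\frac1m\sum_{s=m}^{2m-1}u_{\ell,s}.
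\]
Here $\chi_\ell$ equals $1$ within distance $\omega/4$ of $[(\ell-1)\omega,\ell\omega]$, vanishes at distance at least $\omega/2$, and is linear in between. For $v=(w,x)$, define
\[
F(v)=\frac14\|w\|^4-\frac12\sum_j\lambda_jw_j^2-\beta\sigma^2\sum_{\ell=1}^{2K}o_\ell\bar w_\ell
+\sigma^4\sum_{\ell>K}\Phi\bigl(x_\ell/\sigma;\,g_\ell(w)\bigr).
\]
The coordinates in $S_\ell$ have depth $(\ell-K)_+M^3$. Coordinate $i$ of $x_\ell$ has depth $(\ell-K-1)M^3+\min\{i,M^3\}$. The maximal depth is
\[
N=KM^3\ge M^5/(2B),
\]
and $\Pi$ denotes the projection onto the coordinates of that depth.
\end{definition}

\begin{lemma}[Structure and confinement]\label{lem:structure}
There are absolute constants $C_1,R\ge1$, independent of $B,J,\beta$, such that the following hold for large $M$. The polynomial $F$ is represented by a chained matrix of norm at most $C_1$. If $\nu\ge0$ and $\|\nabla F(v)+\nu v\|\le\sigma^2$, then $\|v\|\le R$.
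\end{lemma}

\begin{proof}
See Appendix~\ref{app:structure}.
\end{proof}

From now on, fix the absolute constants
\[
R_1=R^2+2,\qquad \beta=\frac1{20R},\qquad B=8000R_1^2,\qquad J=\lceil(16BR/\beta)^2\rceil .
\]

\begin{lemma}[Stationary points lie at the top]\label{lem:top}
For large $M$, if $\|\nabla F(v)\|\le\sigma^3/40$, then $\|\Pi v\|\ge1$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:top}.
\end{proof}

\paragraph{From the ladder to a cubic form.}
A sphere constraint introduces a multiplier that could overwhelm the weak curvature of the relays. A second, permanently forced grid controls it.

\begin{lemma}[Control of the multiplier]\label{lem:multiplier}
For every $\tau\in(0,1)$ there is $c_\tau>0$ with the following property. For large $M$, there is a polynomial $G$ with $G(0)=0$, represented by a chained matrix $\mathcal M$ with $\|\mathcal M\|\le1$. Its variables $W$ are those of $F$ together with $O_\tau(M^3)$ variables of depth zero. If
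\[
\|W\|\le1,\qquad \nu\ge-\tfrac12,\qquad \|\nabla G(W)+\nu W\|\le c_\tau\sigma^3,
\]
then $\nu>0$, and either $\|W\|\le\tau$ or $\|\Pi W\|\ge\tau/(2R)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:multiplier}.
\end{proof}

\begin{definition}[Hard cubic form]\label{def:cubic}
For small $\theta>0$, take $G$ and $\mathcal M$ with $\tau=\theta/5$. For $X=(t,W)$, put $\mathcal S=(I-\mathcal M)^{1/2}$ and $Q(X)=\mathcal S(X\otimes X)$. Let $Y$ range over the target space of $Q$, and let $n=O(M^{10})$ be the dimension of $(X,Y)$. Define
\[
H(X,Y)=\Bigl(\frac16-\frac{5\theta^2}{24}\Bigr)t^3+\frac t2\|W\|^2+\theta\langle Y,Q(X)\rangle,\qquad
\Psi(Z)=\frac t2\|Z\|^2+H(X,Y).
\]
Here $Z$ consists of $(X,Y)$ and any number of further coordinates. Let $e_0$ be the unit vector along $t$. Let $E_i$ be the span of the coordinates of $X$ of depth at most $i$, and put $V_i=E_i\oplus\mathcal S(E_i\otimes E_i)$. We identify cubic forms with their symmetric tensors.
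\end{definition}

\begin{lemma}[All eigenvectors are hidden]\label{lem:cubic}
There are absolute constants $\theta,c_1>0$ such that the following hold for large $M$.
\begin{enumerate}
\item[(a)] $\|\Psi\|\le3/4$, $\|H\|\le2$, $\Psi e_0^3\ge5/8$, and $\langle e_0,\Psi Z^2\rangle\ge\|Z\|^2/7$.
\item[(b)] $e_0\in V_0$, and $Hx^2\in V_{i+1}$ for every $x\in V_i$.
\item[(c)] Every unit vector $Z$ with $\res_\Psi(Z)\le c_1\sigma^3$ satisfies $\dist((X,Y),V_{N-1})\ge c_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:cubic}.
\end{proof}

\begin{remark}[Role of the terms in $t$]
The plain lift $\langle Y,Q(X)\rangle$ has trivial eigenvectors with $X=0$. The other terms of $\Psi$ place all eigenvectors near $\pm e_0$. The coefficient of $t^3$ is chosen so that points very close to $\pm e_0$ would have a multiplier near $-1/4$, which Lemma~\ref{lem:multiplier} excludes.
\end{remark}

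\section{Main Results}\label{sec:main}

\begin{theorem}[Query complexity of tensor eigenvectors]\label{thm:main}
Fix $k\ge3$. For all sufficiently small $\eps>0$,
\[
c_k\eps^{-5/3}\le T^\uparrow_\eps(k)\le C_k\eps^{-5/3}.
\]
If $k$ is odd, the same bounds hold for $T_\eps(k)$. The upper bound is attained by a deterministic method.
\end{theorem}

\begin{theorem}[Regularized models and bounded sublevel sets]\label{thm:quartic}
As $\eps\to0$, we have $T_\eps(\mathcal Q)=\Theta(\eps^{-5/3})$. For every fixed $p\ge1$ and all sufficiently small $\eps$, we have $T_\eps(\mathcal B_p)\ge c_p\eps^{-5/3}$.
\end{theorem}

\begin{remark}[Saturation in the degree]
Zhou \cite{zhou} showed that smoothness beyond the third order does not lower the exponent $5/3$. By Theorem~\ref{thm:main}, neither does restricting to cubic forms on the sphere. By Theorem~\ref{thm:quartic}, solving one third-order subproblem to accuracy $\eps$ has the same worst-case gradient exponent as the original problem. This holds even with $A_2=0$.
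\end{remark}

\begin{remark}[Dimension]\label{rem:dimension}
Against deterministic methods, the proof needs only $d=O(\eps^{-10/3})$. Against randomized methods, it uses $\log d=O(\eps^{-5/3}\log(1/\eps))$. This determines the dimension-free complexity. It does not exclude a randomized method with a smaller exponent and a factor of $\log d$.
\end{remark}

The proofs need two more lemmas. For a linear isometry $U:\R^n\to\R^d$ with $Ue_0=e_0$, define $H^U$ by $H^Ux^3=H(U^\top x)^3$.

\begin{lemma}[Hiding from arbitrary methods]\label{lem:hiding}
Let $H$ be a symmetric third-order tensor on $\R^n$ with $\|H\|\le2$, and let $V_0\subseteq V_1\subseteq\cdots$ satisfy Lemma~\ref{lem:cubic}(b). Consider a method that uses $T$ products in dimension $d\ge2n+T$ and returns a unit vector $\hat x$.
\begin{enumerate}
\item[(a)] If the method is deterministic, then for some $U$ its output on $H^U$ satisfies $U^\top\hat x\in V_T$.
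\item[(b)] Let $U$ be uniformly random subject to $Ue_0=e_0$. Let $\Gamma$ be an independent standard Gaussian in the space of symmetric third-order tensors with the Frobenius inner product. For $\eta>0$, the output on $H^U+\eta d^{-1/2}\Gamma$ satisfies
\[
\E\dist(U^\top\hat x,V_T)^2\le\frac{8n}d\Bigl(1+\frac{768T^2}{\eta^2}\Bigr)^T .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:hiding}.
\end{proof}

\begin{lemma}[Descent by subspace minimization]\label{lem:upper}
Let $f\in C^4(\R^d)$ satisfy $\|D^2f\|,\|D^4f\|\le1$ and $f(x_{\rm init})-\inf f\le1$. Suppose that $O(1)$ queries determine a gradient of $f$, or the restriction of $f$ to an affine subspace of dimension at most three. Then, for $\eps\le1$, a deterministic method uses $O(\eps^{-5/3})$ queries to find $x$ with $\|\nabla f(x)\|\le\eps$ and $f(x)\le f(x_{\rm init})$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:upper}.
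\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Order three.} Take $M=\lfloor(c_1/(2\eps))^{1/3}\rfloor$ and $T=N-1=\Theta(\eps^{-5/3})$. Consider the random tensor
\[
Ax^3=\tfrac12\langle e_0,x\rangle\|x\|^2+H^Ux^3+\eta d^{-1/2}\Gamma x^3 .
\]
The first term is known to the method, so Lemma~\ref{lem:hiding} applies. The first two terms form a rotated copy of $\Psi$.

For unit $x$, the variable $\Gamma x^3$ is standard normal. A $1/6$-net of the sphere with at most $13^d$ points therefore gives $\E\|\Gamma\|\le C\sqrt d$. With $\eta=c\eps$, the noise has norm at most $\eps$ with probability at least $0.9$. On this event, for small $\eps$,
\begin{equation}\label{eq:family}
\|A\|\le1,\qquad Ae_0^3\ge\tfrac12,\qquad \langle e_0,Ax^2\rangle\ge\tfrac18\|x\|^2 .
\end{equation}
On the same event, every $\eps$-eigenvector $\hat x$ of $A$ is a $2\eps$-eigenvector of the rotated $\Psi$. By Lemma~\ref{lem:cubic}(c), it satisfies $\dist(U^\top\hat x,V_T)\ge c_1$.

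For large $d$, Lemma~\ref{lem:hiding}(b) shows that the output satisfies this inequality with probability at most $0.1$. A method that succeeded with probability $1/2$ on every tensor obeying \eqref{eq:family} would satisfy it with probability at least $0.45$. Hence more than $T$ products are necessary, even under the promise \eqref{eq:family}. For deterministic methods one can instead omit the noise and use Lemma~\ref{lem:hiding}(a). These choices give the dimensions in Remark~\ref{rem:dimension}.

\emph{Higher orders.} Let $A$ satisfy \eqref{eq:family}. For odd $k$, use the form $\|x\|^{k-3}Ax^3$. It has norm at most one, and its residual on the sphere is $(3/k)\res_A$.

For even $k$, use the form $(\|x\|^2+\xi^2)^{(k-4)/2}\xi\,Ax^3$ on $\R^{d+1}$, which also has norm at most one. The starting vector $(e_0,1)/\sqrt2$ has value at least $1/8$. Any admissible output therefore has $|\xi|\|x\|^3\ge1/8$. The component of the gradient orthogonal to both $x$ and the $\xi$-axis has norm
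\[
3|\xi|\|x\|^2\res_A(x/\|x\|)\ge\tfrac38\res_A(x/\|x\|).
\]
In both cases, one product with $A$ simulates one product of order $k$, and a solution yields a $3k\eps$-eigenvector of $A$.

\emph{Upper bound.} Fix a smooth $\phi\ge0$ with $\phi(1)=0$ and $\phi=3$ outside $(1/2,3/2)$. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[1/2,3/2]$ and is supported in $[1/4,2]$. Put
\[
f(x)=\phi(\|x\|)-\chi(\|x\|)\,Ax^k/\|x\|^k .
\]
Its gap and its second and fourth derivatives are bounded by $C_k$. Polynomial interpolation determines $Ax^k$ on a three-dimensional affine subspace from $O_k(1)$ products. So Lemma~\ref{lem:upper} applies to $f/C_k$.

The inequality $f(x)\le f(x_{\rm init})\le1$ forces $1/2<\|x\|<3/2$ and $A(x/\|x\|)^k\ge Ax_{\rm init}^k$. The component of $\nabla f(x)$ orthogonal to $x$ then has norm $k\res_A(x/\|x\|)/\|x\|$. This proves the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quartic}]
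Let $A$ satisfy \eqref{eq:family}, and put
\[
f(x)=\tfrac14\|x\|^4-\tfrac13Ax^3-2\eps\langle e_0,x\rangle\in\mathcal Q .
\]
One product gives both $f(x)$ and $\nabla f(x)$. If $\|\nabla f(x)\|\le\eps$, the $e_0$-coordinate of the gradient shows that $\|x\|^2\langle e_0,x\rangle\ge\|x\|^2/8+\eps$. Thus $\|x\|\ge1/8$, and
\[
\res_A(x/\|x\|)\le3\eps/\|x\|^2\le192\eps .
\]
This proves the lower bound for $\mathcal Q$.

Every $f\in\mathcal Q$ satisfies $4+f(x)\ge c(1+\|x\|)^4$ and $\|D^jf(x)\|\le C(1+\|x\|)^{4-j}$. For $\|x\|\ge3$, it also satisfies $f(x)>0$ and $\|\nabla f(x)\|\ge\|x\|^3/2$. By the chain rule, the analytic function $\tilde f=\sqrt{4+f}$ obeys
\[
\|D^q\tilde f(x)\|\le C_q(1+\|x\|)^{2-q},\qquad \|\nabla\tilde f(x)\|\ge c\min\{1,\|\nabla f(x)\|\}.
\]
Applying Lemma~\ref{lem:upper} to a constant multiple of $\tilde f$ gives the upper bound for $\mathcal Q$. Finally, $x\mapsto c_p\tilde f(3x)$ belongs to $\mathcal B_p$, so the lower bound transfers to that class.
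\end{proof}

\section{Conclusion}

Passing from matrices to third-order tensors raises the dimension-free cost of an approximate eigenvector from $\eps^{-1}$ to $\eps^{-5/3}$, the exponent of the whole class of highly smooth functions. In this sense cubic forms play the role that quadratics play in smooth convex optimization. Two questions remain. We do not know whether the ascent requirement can be dropped at even orders, or whether the randomized lower bound holds in dimension polynomial in $1/\eps$.

\appendix

\section{Proofs for the Resonance-Ladder Construction}

\subsection{Proof of Lemma~\ref{lem:structure}}\label{app:structure}

At any point, at most two of the functions $\chi_\ell$ are nonzero. For $\ell>K$ we have $\ell\omega\ge1$. Hence
\begin{equation}\label{eq:gates}
0\le g_\ell\le\|w\|^2,\qquad \sum_{\ell>K}g_\ell^2\le2\|w\|^4,\qquad |o_\ell|\le\|x_\ell\|\quad(\ell>K).
\end{equation}

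\paragraph{Representation.}
We treat each degree separately.

The quartic monomials of $F$ have the form $v_a^2v_b^2$, with bounded coefficients. Place them on the diagonal, at the pair $(a,b)$. The deepest index is repeated, so these entries are chained.

The cubic monomials have the form $v_a^2v_b$, with bounded coefficients. Either $a=b$, or $v_a$ is a coordinate of $w$ that occurs in $g_\ell$ and $v_b$ is the first coordinate of $x_\ell$. In the second case $v_a$ lies in a window of index at least $\ell-1$, so it is at least as deep as $v_b$. Place the coefficient in row $(a,0)$ and column $(a,b)$. Every row and column has at most two such entries, so this matrix has bounded norm. Symmetrize it.

The remaining terms equal $\hat v^\top L\hat v$ for a symmetric matrix $L$. We have $\|L\|\le C$ by \eqref{eq:gates}, the identity $\sigma^2M^2=1$, the bound $4$ on a path Laplacian, and $\sigma^2\sqrt K\le1$. An off-diagonal entry of $L$ joins adjacent relay coordinates, an output coordinate to its own window, or index $0$ to a coordinate of depth zero. In each case the depths differ by at most one. Place $L_{ab}$ in row $(a,0)$ and column $(b,0)$.

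\paragraph{Confinement.}
Put $\kappa=1001\sigma^2\le1$. Proposition~\ref{prop:relay}(c) and \eqref{eq:gates} give
\begin{align*}
\langle\nabla F(v),(\kappa w,x)\rangle
&\ge\kappa\bigl(\|w\|^4-2\|w\|^2-\|w\|\bigr)-2\sigma^2\|x\|\|w\|+\tfrac12\sigma^2\|x\|^2-1000\sigma^2\|w\|^4\\
&\ge\sigma^2\bigl(\tfrac14\|v\|^2-C\bigr).
\end{align*}
Also $\langle\nu v,(\kappa w,x)\rangle\ge0$. The hypothesis therefore implies $\frac14\|v\|^2-C\le\|v\|$, which bounds $\|v\|$ by an absolute constant. \qed

\subsection{Proof of Lemma~\ref{lem:top}}\label{app:top}

By Lemma~\ref{lem:structure}, $\|v\|\le R$. For each relay, Proposition~\ref{prop:relay}(a) gives
\[
\langle\nabla_{x_\ell}F,h_s\rangle=\sigma^3\bigl(r_{\ell,s}-\beta\bar w_\ell\mathbf 1_{s\ge m}\bigr).
\]
Thus $|r_{\ell,s}|\le2/40+\beta R=1/10$. By Proposition~\ref{prop:relay}(b), all $|u_{\ell,s}|$ and $|o_\ell|$ are at most $R_1$.

\paragraph{The equation for $w$.}
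Put $\mu=\|w\|^2$. For $j\in S_\ell$,
\begin{equation}\label{eq:w}
\partial_{w_j}F=a_jw_j-\beta\sigma^2o_\ell/\sqrt J,\qquad a_j=\mu-\lambda_j+\psi(\lambda_j),
\end{equation}
where
\[
\psi(\lambda)=\sum_{\ell'>K}\frac{2\sigma^4}{\ell'\omega}\,\partial_g\Phi(y_{\ell'};g_{\ell'})\,\chi_{\ell'}(\lambda).
\]
We have $|\partial_g\Phi|\le121mR_1^2$. So each coefficient in this sum has absolute value at most $242R_1^2\sigma^2\le\omega/32$. It follows that $|\psi|\le\omega/16$ and that $\psi$ is $1/4$-Lipschitz. Since $\psi(0)=0$,
\begin{equation}\label{eq:steps}
a_0=\mu\ge0,\qquad |a_{j+1}-a_j|\le2\omega/J .
\end{equation}

\paragraph{Concentration.}
Call $j$ \emph{far} if $|\lambda_j-\mu|>\omega/8$, and \emph{near} otherwise. Far indices satisfy $|a_j|\ge|\lambda_j-\mu|/2$. Comparison with an integral gives $\sum_{j\text{ far}}(\lambda_j-\mu)^{-2}\le144J/\omega^2$. By \eqref{eq:w},
\begin{equation}\label{eq:far}
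\sum_{j\text{ far}}w_j^2\le8\sum_{j\text{ far}}\frac{\sigma^4R_1^2/J+(\partial_{w_j}F)^2}{(\lambda_j-\mu)^2}
\le\frac{1200R_1^2}{B^2}\le10^{-4}.
\end{equation}

\paragraph{Excluding resonance.}
Suppose that some $a_j$ is nonpositive. By \eqref{eq:steps}, there is an index $j_*$ with $|a_{j_*}|\le2\omega/J$. Since $J\ge32$, this index is near. Let $S_\ell$ be its window. We claim that $o_\ell\ge1/2$.

This is clear if $\ell\le K$, so let $\ell>K$. Every near index $j$ has $|\lambda_j-\lambda_{j_*}|\le\omega/4$, and hence $\chi_\ell(\lambda_j)=1$. Moreover $|\mu-\ell\omega|\le2\omega$. By \eqref{eq:far}, for large $M$,
\[
|g_\ell-1|\le2\omega+10^{-4}\le10^{-3}.
\]
Proposition~\ref{prop:relay}(b) now proves the claim.

Equation \eqref{eq:w} at $j_*$ gives
\[
\|\nabla F(v)\|\ge\frac{\beta\sigma^2}{2\sqrt J}-\frac{4BR\sigma^2}J\ge\frac{\beta\sigma^2}{4\sqrt J}.
\]
For large $M$ this exceeds $\sigma^3$, a contradiction.

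Hence every $a_j$ is positive. The last index gives $\mu>2-\omega/J-\omega/16$, so all near indices belong to $S_{2K}$. By \eqref{eq:far}, $\|\Pi v\|^2\ge\mu-10^{-4}\ge1$. \qed

\subsection{Proof of Lemma~\ref{lem:multiplier}}\label{app:multiplier}

Set
\[
\rho=\frac\tau{2R},\quad \delta=\frac{\rho^4}{2C_1},\quad \Lambda=\Bigl(\frac{14}\tau\Bigr)^2,\quad
c_\tau=\frac\delta{40\rho(1+\Lambda)},\quad \zeta=c_\tau\sigma^3,\quad n'=\lceil1/\zeta\rceil .
\]
With $b_i=i/(2n')$ and $W=(v,\xi)$, define
\[
G(W)=\delta F(v/\rho)+\sum_{i=0}^{n'}\bigl(\tfrac12b_i\xi_i^2-2\zeta\xi_i\bigr).
\]
Then $G(0)=0$. The first term has a chained representation of norm at most $\delta\rho^{-4}C_1=1/2$. The second has one of norm at most $1/4+\zeta\sqrt{n'+1}$, which is at most $1/2$ for large $M$.

The $\xi_i$-coordinate of $\nabla G+\nu W$ is $(b_i+\nu)\xi_i-2\zeta$. If $-1/2\le\nu\le0$, then $|b_i+\nu|\le\zeta/2$ for some $i$. That coordinate has absolute value at least $3\zeta/2$, contrary to the hypothesis. So $\nu>0$.

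The point $v'=v/\rho$ satisfies $\|\nabla F(v')+(\nu\rho^2/\delta)v'\|\le\rho\zeta/\delta\le\sigma^2$. Lemma~\ref{lem:structure} gives $\|v\|\le\rho R=\tau/2$. There are now two cases.

If $\nu\ge\Lambda\zeta$, then $\sum_i(b_i+\nu)^{-2}\le\nu^{-2}+2n'/\nu$ and $n'\le2/\zeta$ imply
\[
\|\xi\|\le\frac\zeta\nu+2\zeta\Bigl(\frac1{\nu^2}+\frac4{\zeta\nu}\Bigr)^{1/2}\le\frac7{\sqrt\Lambda}=\frac\tau2 .
\]
Hence $\|W\|\le\tau$.

If $\nu<\Lambda\zeta$, then $\|\nabla F(v')\|\le\rho(1+\Lambda)\zeta/\delta=\sigma^3/40$. Lemma~\ref{lem:top} gives $\|\Pi W\|\ge\rho$. \qed

\subsection{Proof of Lemma~\ref{lem:cubic}}\label{app:cubic}

All implied constants in this proof are absolute. They use only $\|\mathcal M\|\le1$ and $G(0)=0$, so $\theta$ can be fixed before $G$ is chosen. In parts (a) and (c) we merge the extra coordinates of $Z$ into $Y$ and extend $Q$ by zeros. Then
\[
\Psi(Z)=\Bigl(\frac23-\frac{5\theta^2}{24}\Bigr)t^3+t\|W\|^2+\frac t2\|Y\|^2+\theta\langle Y,Q(t,W)\rangle .
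\]

\paragraph{Part (a).}
On the unit sphere, $|\Psi|\le|t|-|t|^3/3+O(\theta)\le2/3+O(\theta)$. Also $\Psi(e_0)=2/3-O(\theta^2)$, and
\begin{equation}\label{eq:dt}
\partial_t\Psi(Z)\ge\bigl(\tfrac12-O(\theta)\bigr)\|Z\|^2 .
\end{equation}
Since $\Psi Z^2=\nabla\Psi(Z)/3$ and $\|H\|\le\|\Psi\|+1/2$, all four claims follow for small $\theta$.

\paragraph{Part (b).}
Let $X\in E_i$ and $Y=\mathcal S\Xi$ with $\Xi\in E_i\otimes E_i$. The first two terms of $H$ have gradients in $E_i$, and $\nabla_YH=\theta\mathcal S(X\otimes X)$ lies in $\mathcal S(E_i\otimes E_i)$. It remains to differentiate $\langle(I-\mathcal M)\Xi,X\otimes X\rangle$ in $X$. Each nonzero contribution comes from an entry of $I-\mathcal M$ in which the other three indices have depth at most $i$. This matrix is chained, so the differentiated index has depth at most $i+1$.

\paragraph{Part (c).}
Suppose that $\|Z\|=1$ and $\|\nabla\Psi(Z)-\mu Z\|\le\zeta'$, where $\zeta'=3c_1\sigma^3\le\theta^3$. Replacing $(Z,\mu)$ by $(-Z,-\mu)$ if necessary, assume $t\ge0$. Since $|\mu|\le C$, inequality \eqref{eq:dt} gives $t\ge c$. Divide $Z$ and $\mu$ by $t$, and keep the same notation. Now $Z=(1,W,Y)$ is bounded, and
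\begin{align}
\mu-2&=-\tfrac58\theta^2+\|W\|^2+\tfrac12\|Y\|^2+\theta\langle Y,\partial_tQ\rangle+O(\zeta'),\label{eq:et}\\
(\mu-2)W&=\theta(D_WQ)^\top Y+O(\zeta'),\label{eq:eW}\\
(\mu-1)Y&=\theta Q+O(\zeta').\label{eq:eY}
\end{align}
By \eqref{eq:et}, $\mu-1\ge1/2$. Then \eqref{eq:eY} gives $Y=O(\theta)$, and \eqref{eq:et} gives $\mu-2=\|W\|^2+O(\theta)$. Inserting this in \eqref{eq:eW} yields
\[
\|W\|=O(\theta^{1/3}),\qquad \mu=2+O(\theta^{2/3}).
\]

Let $q=\|Q\|^2$. By construction, $q(1,W)=(1+\|W\|^2)^2-G(W)$. Substitute $Y=\theta Q/(\mu-1)+O(\zeta')$ in \eqref{eq:eW}, and use $2(D_WQ)^\top Q=\nabla_Wq$. We obtain
\begin{equation}\label{eq:reduced}
\nabla G(W)+\nu W=O(\zeta'/\theta^2),\qquad
\nu=\frac{2(\mu-1)(\mu-2)}{\theta^2}-4(1+\|W\|^2).
\end{equation}
Since $q(t,0)=t^4$, we have $q=1+O(\|W\|)$ and $\partial_tq=4+O(\|W\|)$. The same substitution in \eqref{eq:et} gives
\[
\mu-2=\|W\|^2+\bigl(-\tfrac58+\tfrac12+2\bigr)\theta^2+O(\theta^{7/3}).
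\]
Therefore
\[
\nu=\frac{2(\mu-1)\|W\|^2}{\theta^2}-\frac14+O(\theta^{1/3}).
\]
Fix $\theta$ so small that these estimates imply $\|W\|\le1$ and
\[
-\frac12\le\nu\le\frac{3\|W\|^2}{\theta^2}-\frac18 .
\]
Then choose $c_1$ so small that the error in \eqref{eq:reduced} is at most $c_\tau\sigma^3$.

Lemma~\ref{lem:multiplier} gives $\nu>0$, and so $\|W\|>\theta/5=\tau$. Its second conclusion gives $\|\Pi W\|\ge\tau/(2R)$. Undoing the division by $t$ loses a constant factor. The coordinates of depth $N$ are orthogonal to $V_{N-1}$, so (c) follows after decreasing $c_1$ if needed. \qed

\section{Proofs of the Remaining Lemmas}

\subsection{Proof of Lemma~\ref{lem:hiding}}\label{app:hiding}

Write $U_i$ for the restriction of $U$ to $V_i$.

\paragraph{Part (a).}
Fix $U_0$. After query $i$, extend $U_{i-1}$ to $V_i$ so that the new directions are orthogonal to the first $i$ queries. At the end, choose the remaining directions orthogonal to all queries and to the output. The dimension is large enough for these choices. Then $U^\top$ maps query $i$ into $V_{i-1}$, so its answer depends only on $U_i$. The answers are therefore consistent with $H^U$, and $U^\top\hat x\in V_T$.

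\paragraph{Part (b): a stronger oracle.}
Condition on the seed. Orthonormalize the queries to obtain $q_1,q_2,\dots$, adding an arbitrary new direction when a query is linearly dependent on earlier ones. Let $\mathcal H_i$ be the span of the symmetrizations of $q_a\otimes q_b\otimes x$, where $a,b\le i$ and $x\in\R^d$.

At step $i$, reveal the orthogonal projection $O_i$ of the input tensor onto $\mathcal H_i\ominus\mathcal H_{i-1}$. The projections $O_{\le i}$ determine the first $i$ answers, and $O_{<i}$ determines $\mathcal H_i$. Orthogonal components of a standard Gaussian are independent. By induction on $i$, given $(U,O_{<i})$, the variable $O_i$ is Gaussian on this subspace. Its mean is the projection of $H^U$, and its covariance is $(\eta^2/d)I$.

We track the conditional mutual information
\[
I_i=I(U;O_{\le i}\mid U_i),\qquad I_0=0 .
\]

\paragraph{Information bounds overlap.}
Given $U_i$, the restriction of $U$ to $V_i^\perp$ is a uniform isometry into a space of dimension $d'\ge d/2$. For a fixed unit vector $a$, the variable $\dist(U^\top a,V_i)^2$ is therefore stochastically dominated by the sum $S$ of $n$ squared coordinates of a uniform unit vector in $\R^{d'}$.

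Write a Gaussian vector in polar form and apply Jensen's inequality to its squared radius. This gives $\E e^{d'S/4}\le2^{n/2}$. Now apply the Donsker--Varadhan inequality $\E_P\varphi\le\mathrm{KL}(P\|P')+\log\E_{P'}e^\varphi$, conditionally on $U_i$. Take $P$ to be the joint law of $(U,O_{\le i})$ and $P'$ the product of its marginals. For every unit vector $a$ determined by $O_{\le i}$, we get
\begin{equation}\label{eq:overlap}
\E\dist(U^\top a,V_i)^2\le8(I_i+n)/d .
\end{equation}

\paragraph{Overlap bounds new information.}
Let $H_i$ be $H$ with all three arguments projected onto $V_i$. Then $H_i^U$ is determined by $U_i$. The tensor $D=H-H_i$ has norm at most $4$. By polarization of Lemma~\ref{lem:cubic}(b), $D[a,b,\cdot]=0$ for $a,b\in V_{i-1}$. With $\delta_a=\dist(U^\top q_a,V_{i-1})$, it follows that
\[
\|\operatorname{Proj}_{\mathcal H_i}D^U\|_F^2\le3\sum_{a,b\le i}\|D^U[q_a,q_b,\cdot]\|^2\le48\sum_{a,b\le i}(\delta_a+\delta_b)^2 .
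\]
The vectors $q_1,\dots,q_i$ are determined by $O_{<i}$. By \eqref{eq:overlap}, the right side has expectation at most $1536\,i^2(I_{i-1}+n)/d$.

Since $U_i$ is a function of $U$ and determines $U_{i-1}$, the chain rule gives $I(U;O_{<i}\mid U_i)\le I_{i-1}$. To bound $I(U;O_i\mid O_{<i},U_i)$, compare the conditional law of $O_i$ with the Gaussian centered at the projection of $H_i^U$. We obtain
\[
I_i\le I_{i-1}+\frac d{2\eta^2}\,\E\|\operatorname{Proj}_{\mathcal H_i}D^U\|_F^2
\le I_{i-1}+\frac{768\,i^2}{\eta^2}(I_{i-1}+n).
\]
Thus $I_T+n\le n(1+768T^2/\eta^2)^T$. Apply \eqref{eq:overlap} to $\hat x$. \qed

\subsection{Proof of Lemma~\ref{lem:upper}}\label{app:upper}

\paragraph{The inner method.}
Let $h$ be coercive with $5$-Lipschitz gradient, and write $g_i=\nabla h(z_i)$. Nemirovski's method chooses $z_{i+1}$ to minimize $h$ over
\[
z_0+\operatorname{span}\Bigl\{z_i-z_0,\ g_i,\ \sum_{l\le i}(l+1)g_l\Bigr\}.
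\]
Then $h(z_{i+1})\le h(z_i)-\|g_i\|^2/10$. Moreover, $g_i$ is orthogonal to $z_i-z_0$ and to $\sum_{l<i}(l+1)g_l$.

Suppose that $h(u)\le h(z_n)$ and that $h$ is convex on each segment $[z_i,u]$. Put $\Delta_i=h(z_i)-h(u)\ge0$ and $S=\sum_{i<n}(i+1)\Delta_i$. We have $\Delta_i\le\langle g_i,z_0-u\rangle$, so
\[
S^2\le\|z_0-u\|^2\sum_{i<n}(i+1)^2\|g_i\|^2
\le10\|z_0-u\|^2\sum_{i<n}(i+1)^2(\Delta_i-\Delta_{i+1})\le20\|z_0-u\|^2S .
\]
Since $S\ge n^2\Delta_n/2$, we conclude that
\begin{equation}\label{eq:inner}
h(z_n)-h(u)\le40\|z_0-u\|^2/n^2 .
\end{equation}

\paragraph{One phase.}
In this proof, set $\sigma=(\eps/16)^{1/3}$ and $\gamma_j=2^{j+1}\sigma^2$. Let $L$ be the first index with $\gamma_L\ge1$, so that $\gamma_L<2$. A phase starts at a point $x_0$, with $f_0=f$. For $j=1,\dots,L$, put
\[
f_j=f_{j-1}+\tfrac12\gamma_j\|\cdot-x_{j-1}\|^2 ,
\]
and obtain $x_j$ by $n_j=\lceil(1000/\gamma_j)^{1/2}\rceil$ inner steps on $f_j$ from $x_{j-1}$. Each $f_j$ is coercive with $5$-Lipschitz gradient. Finally, set $x_{L+1}=x_L-\nabla f_L(x_L)/5$.

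For every iterate $z\ne x_{j+1}$ of stage $j$, including its starting point, let $e$ be the unit vector along $x_{j+1}-z$. Evaluate $f$ at the four test points $z\pm\sigma e$ and $x_{j+1}\pm\sigma e$. If some iterate or test point has value below $f(x_0)-\sigma^4$, start a new phase there. Otherwise return $x_L$.

A phase uses $O(\sum_jn_j)=O(\sigma^{-1})$ queries, and there are at most $\sigma^{-4}+1$ phases. The total is $O(\eps^{-5/3})$.

\paragraph{The last phase.}
By monotonicity, every iterate $z$, including $x_{L+1}$, satisfies
\[
f(z)+2\sigma^2\|z-x_0\|^2=f_1(z)\le f(x_0).
\]
In the last phase $f(z)\ge f(x_0)-\sigma^4$, so $\|z-x_0\|\le\sigma$.

Consider a tested segment $[z,x_{j+1}]$. At either endpoint, the symmetric second difference with step $\sigma$ is at least $-2\sigma^4$. Since $\|D^4f\|\le1$, the second derivative along the segment is at least $-(2+1/12)\sigma^2$ at both endpoints. The segment has length at most $2\sigma$, so this second derivative differs from its linear interpolant by at most $\sigma^2/2$. It is therefore at least $-3\sigma^2$ throughout. As $\gamma_1=4\sigma^2$, the function $f_j$ is convex on the segment.

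Put $\delta_j=\|x_j-x_{j-1}\|$. For $1\le j\le L$,
\[
\gamma_j\delta_{j+1}^2\le f_j(x_j)-f_j(x_{j+1})\le\frac{\gamma_j}{25}(\delta_j+\delta_{j+1})^2 .
\]
For $j<L$, the first inequality follows from $f_{j+1}(x_{j+1})\le f_j(x_j)$. For $j=L$, it follows from the gradient step. The second inequality is \eqref{eq:inner}. Hence $\delta_{j+1}\le\delta_j/4$, and so $\delta_j\le4^{1-j}\sigma$. Finally,
\[
\|\nabla f(x_L)\|\le5\delta_{L+1}+\sum_{j\le L}\gamma_j\|x_L-x_{j-1}\|
\le\frac54\gamma_L\delta_L+\frac43\sum_{j\le L}\gamma_j\delta_j\le16\sigma^3=\eps .
\]
We also have $f(x_L)\le f(x_0)\le f(x_{\rm init})$. \qed

\end{document}
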